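\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\spn}{span}

\title{A short proof of exact subspace recovery by Tyler's M-estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives an elementary proof of Zhang's theorem on robust subspace recovery: if more than a fraction $d/D$ of a data set in $\R^D$ lies in a $d$-dimensional subspace, and the data are otherwise in general position, then Tyler's iteration converges to a matrix whose range is that subspace. We scale the weights of the data points suitably and take their coordinatewise upper limit. A trace identity shows that this upper limit is supported exactly on the inliers, and a maximum principle shows that it is a limit. No objective function is used, and neither is any existence or convergence theorem for Tyler's estimator.

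\medskip\noindent
\emph{Keywords:} Tyler's iteration, subspace recovery, leverage scores.
\end{abstract}

\section{Introduction}

Robust subspace recovery asks for a subspace that contains many points of a data set when the remaining points are outliers. Zhang~\cite{Zhang} showed that Tyler's iteration for the scatter matrix finds such a subspace exactly once the inliers are numerous enough. His argument rests on the theory of Tyler's estimator, applied separately to the inliers and to the projected outliers. The aim of this work is to prove the theorem directly, from the Cauchy--Schwarz inequality and the inequality of arithmetic and geometric means.

\subsection{Notation and conventions}

The data set $\X=\{x_i\}_{i=1}^N$ consists of nonzero vectors in $\R^D$. Points and their projections are counted with multiplicity. For a subspace $L$, the number of points in $L$ is $|\X\cap L|$, and $\Pi_L$ is the orthogonal projector onto $L$. A family of vectors is in \emph{general position} in a space $V$ if each proper subspace $L$ of $V$ contains at most $\dim L$ of them. We write $\im(S)$ for the range of a matrix $S$ and $S^+$ for its pseudoinverse.

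Given a subspace $L_*$ of dimension $d\ge1$, the points in $L_*$ are the \emph{inliers} and the others are the \emph{outliers}. We put
\[
I=\{i: x_i\in L_*\},\qquad N_1=|I|,\qquad \rho=N_1/d .
\]

\subsection{Tyler's M-estimator}

Starting from any positive definite matrix $\Sigma^{(0)}$, Tyler's iteration~\cite{Tyler} is
\begin{equation}\label{eq:tyler}
\Sigma^{(k+1)}=\sum_{i=1}^N\frac{x_ix_i^T}{x_i^T(\Sigma^{(k)})^{-1}x_i}\Big/
\tr\Big(\sum_{i=1}^N\frac{x_ix_i^T}{x_i^T(\Sigma^{(k)})^{-1}x_i}\Big).
\end{equation}
This sequence is defined for all $k$ exactly when $\X$ spans $\R^D$, which we therefore assume throughout. The result to be proved is the following.

\begin{thm}[{Zhang~\cite[Theorem 1.1]{Zhang}}]\label{thm:main}
Let $L_*$ be a $d$-dimensional subspace with $|\X\cap L_*|/N>d/D$. Suppose that the inliers are in general position in $L_*$, and that the projections of the outliers onto $L_*^\perp$ are in general position in $L_*^\perp$. Then $\Sigma^{(k)}$ converges to a matrix $\hat\Sigma$ with $\im(\hat\Sigma)=L_*$.
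\end{thm}

With a short supplement, the proof gives more. Call a nonzero subspace \emph{densest} if it maximizes $|\X\cap L|/\dim L$ among all nonzero subspaces $L$, including $\R^D$.

\begin{thm}\label{thm:general}
Let $L_*$ be a densest subspace that is contained in every densest subspace. Then $\Sigma^{(k)}$ converges, and its limit is the unique positive semidefinite matrix $\Sigma$ of trace one and range $L_*$ that satisfies Tyler's equation for the inliers,
\begin{equation}\label{eq:fixed}
\Sigma=\frac{d}{N_1}\sum_{i\in I}\frac{x_ix_i^T}{x_i^T\Sigma^+x_i}.
\end{equation}
\end{thm}

The case $L_*=\R^D$ is the classical theorem on the existence and uniqueness of Tyler's fixed point and on convergence to it~\cite{Tyler,KT}. The case where $L_*$ is the only proper densest subspace is the recovery theorem of Lerman and Zhang~\cite[Theorem 4]{LZ}, which includes the threshold $N_1/N=d/D$.

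\subsection{Previous works}

The proof in~\cite{Zhang} changes coordinates so that the Tyler estimators of the inliers and of the projected outliers are multiples of the identity. In these coordinates a short comparison shows that the outlier weights decay geometrically relative to the inlier weights. The proof then appeals to the convergence of the iteration on the inliers alone. It thus depends on the classical theorem, which is established there by coercivity, geodesic convexity and majorization-minimization. It also needs convergence to survive the vanishing perturbation caused by the outliers, a step that the arXiv version asserts without details.

Lerman and Zhang~\cite{LZ} replace general position by a density condition and reach the threshold. They treat $N_1/N>d/D$ by a change of coordinates and a comparison of weights. They treat $N_1/N=d/D$ by majorization-minimization and an approximate decomposition of the objective function and of the update. For the threshold case, Holmes~\cite[Section 2]{Holmes} gives a shorter argument. It proves coercivity and strict convexity of a log-determinant potential by the Cauchy--Binet formula, splits the potential by a Schur complement, and concludes by descent. That argument uses a lower bound on the potential, which fails in the setting of Theorem~\ref{thm:main}. The related preprint~\cite{Scale} announces convergence of the least-squares operator defined by the same weights, allowing ties among densest subspaces; we have not examined its proofs.

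The proof below needs no auxiliary estimator, potential function or perturbation estimate. The decay of the outlier weights, the full rank on $L_*$ and the existence of the inliers' fixed point all come from the single line~\eqref{eq:count}.

Several ingredients are borrowed. The iteration on weights and its comparison with the inliers-only iteration appear in~\cite{Zhang}. Chen, Wiesel and Hero~\cite{CWH} used the fact that Tyler's weight is an infimum of affine functions in their study of a regularized iteration. Lemma~\ref{lem:weights} is standard linear algebra; leverage sums and geometric means of weights are also used in~\cite{Holmes}. Lemma~\ref{lem:density} is essentially \cite[Proposition 2]{LZ}. Passing to upper or lower limits in a monotone recursion is a familiar device from viscosity solutions~\cite{BP} and nonlinear Perron--Frobenius theory~\cite{GG}. Step 3 below adapts the usual proof that an irreducible nonnegative matrix with positive diagonal is primitive; see~\cite{Jiang,Lins} for nonlinear convergence theorems of this kind. Those theorems assume a bounded orbit or a strictly positive fixed point. What we add is the scaling~\eqref{eq:scaling}, which lets us proceed without knowing either, and its combination with the count~\eqref{eq:count}. None of the cited results is used in the proofs.

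\subsection{Structure of this paper}

Section~\ref{sec:prelim} contains two facts of linear algebra. Section~\ref{sec:proof} proves Theorem~\ref{thm:main}, and Section~\ref{sec:general} supplies the additions needed for Theorem~\ref{thm:general}. Section~\ref{sec:discussion} comments on the limits of the method.

\section{Preliminaries}\label{sec:prelim}

\subsection{The update of the weights}

For $w\in[0,\infty)^N$ define
\begin{equation}\label{eq:phi}
S(w)=\sum_{j=1}^N w_jx_jx_j^T,\qquad
\Phi_i(w)=\inf_{u:\ u^Tx_i=1}\ \sum_{j=1}^N (u^Tx_j)^2\,w_j .
\end{equation}
Each $\Phi_i$ is nondecreasing in every coordinate of $w$.

\begin{lemma}\label{lem:weights}
Let $S=S(w)$, $A=\{i:w_i>0\}$ and $L=\spn\{x_i:i\in A\}$. Then $\im(S)=L$. For $i\in A$ we have $\Phi_i(w)=1/(x_i^TS^+x_i)>0$, and the infimum is attained at $u=S^+x_i/(x_i^TS^+x_i)$. Moreover,
\begin{equation}\label{eq:trace}
\sum_{i\in A}\frac{w_i}{\Phi_i(w)}=\dim L .
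\end{equation}
\end{lemma}

\begin{proof}
The quantity minimized in~\eqref{eq:phi} is $u^TSu$. It vanishes exactly for $u\in L^\perp$, so $\im(S)=L$. For $i\in A$ we thus have $x_i=SS^+x_i$, and the Cauchy--Schwarz inequality for the form $S$ gives
\[
(u^Tx_i)^2\le (u^TSu)\,(x_i^TS^+x_i),
\]
with equality for multiples of $S^+x_i$. This gives the value of $\Phi_i(w)$ and the minimizer. The left side of~\eqref{eq:trace} is then $\sum_i w_ix_i^TS^+x_i=\tr(S^+S)=\dim L$.
\end{proof}

\subsection{General position and density}

The hypotheses of Theorem~\ref{thm:main} enter only through the next lemma.

\begin{lemma}\label{lem:density}
Under the hypotheses of Theorem~\ref{thm:main},
\begin{equation}\label{eq:density}
|\X\cap L|<\rho\dim L\qquad\text{for every nonzero subspace }L\ne L_* .
\end{equation}
\end{lemma}

\begin{proof}
The inequality $N_1/N>d/D$ implies $d<D$ and $\rho>\rho_0$, where $\rho_0=(N-N_1)/(D-d)$. Since $\X$ spans $\R^D$, we have $\rho_0\ge1$. Let $r=\dim(L\cap L_*)$ and $s=\dim(\Pi_{L_*^\perp}L)$, so that $r+s=\dim L$. By general position, $L$ contains at most $r$ inliers if $r<d$, and it contains $\rho d$ inliers if $r=d$. In both cases it contains at most $\rho r$. In the same way it contains at most $\rho_0s$ outliers. If $s>0$, then $|\X\cap L|\le\rho r+\rho_0s<\rho\dim L$. If $s=0$, then $0<r<d$ and $|\X\cap L|\le r<\rho\dim L$.
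\end{proof}

\section{The proof of main results}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\paragraph{Step 1: Scaling the weights.}
Let $g(w)=(\prod_{i\in I}w_i)^{1/N_1}$ be the geometric mean of the inlier weights. Given $w\in(0,\infty)^N$, let $w'$ be obtained by setting the outlier weights to zero. The inequality of arithmetic and geometric means, the monotonicity of $\Phi$, and~\eqref{eq:trace} give
\begin{equation}\label{eq:growth}
\frac{g(w)}{g(\Phi(w))}
\le\frac1{N_1}\sum_{i\in I}\frac{w_i}{\Phi_i(w)}
\le\frac1{N_1}\sum_{i\in I}\frac{w'_i}{\Phi_i(w')}
\le\frac d{N_1}=\frac1\rho .
\end{equation}

Put $w_i^{(1)}=c/(x_i^T(\Sigma^{(0)})^{-1}x_i)$, with $c>0$ chosen so that $\|w^{(1)}\|_\infty=1$, and define
\begin{equation}\label{eq:scaling}
w^{(k+1)}=t_k\,\Phi(w^{(k)}),\qquad
t_k=\min\bigg\{\frac1{\|\Phi(w^{(k)})\|_\infty},\ \frac{g(w^{(k)})}{g(\Phi(w^{(k)}))}\bigg\}.
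\end{equation}
In words, $t_k$ is the largest factor for which no weight exceeds $1$ and $g$ does not increase. All weights are positive. Scalar factors cancel in~\eqref{eq:tyler}, so Lemma~\ref{lem:weights} and induction give
\begin{equation}\label{eq:sigma}
\Sigma^{(k)}=S(w^{(k)})/\tr S(w^{(k)})\qquad(k\ge1).
\end{equation}
By~\eqref{eq:growth} we have $t_k\le1/\rho$. Hence, for every $i$,
\begin{equation}\label{eq:linear}
\rho\,w_i^{(k+1)}\le\sum_{j=1}^N(u^Tx_j)^2\,w_j^{(k)}\qquad\text{whenever }u^Tx_i=1 .
\end{equation}

Define $\bar w\in[0,1]^N$ by
\[
\bar w_i=\limsup_{k\to\infty}w_i^{(k)} .
\]
By~\eqref{eq:scaling}, either $\|w^{(k)}\|_\infty=1$ for infinitely many $k$, or $g(w^{(k)})$ is eventually a positive constant. In both cases $w^{(k)}$ does not tend to zero, so $\bar w\neq0$.

\paragraph{Step 2: The support of $\bar w$ is the set of inliers.}
Taking the upper limit in~\eqref{eq:linear}, and then the infimum over $u$, gives $\rho\bar w_i\le\Phi_i(\bar w)$ for all $i$. Let $A=\{i:\bar w_i>0\}$ and $L=\spn\{x_i:i\in A\}\ne\{0\}$. By~\eqref{eq:trace},
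\begin{equation}\label{eq:count}
\dim L=\sum_{i\in A}\frac{\bar w_i}{\Phi_i(\bar w)}\le\frac{|A|}{\rho}\le\frac{|\X\cap L|}{\rho}.
\end{equation}
By~\eqref{eq:density}, this forces $L=L_*$. Both ends of~\eqref{eq:count} then equal $d$, so equality holds throughout. Writing $\bar S=S(\bar w)$, we conclude that
\begin{equation}\label{eq:eigen}
A=I,\qquad \im(\bar S)=L_*,\qquad \Phi_i(\bar w)=\rho\bar w_i\quad(i\in I).
\end{equation}
By~\eqref{eq:sigma}, it remains only to show that $w^{(k)}\to\bar w$.

\paragraph{Step 3: The inlier weights approach $\bar w$ along a common subsequence.}
Let $e^{(k)}=\bar w-w^{(k)}$, so that $\liminf_k e_j^{(k)}=0$ for every $j$. For $i\in I$ let $u_i=\bar S^+x_i/(x_i^T\bar S^+x_i)$. Lemma~\ref{lem:weights} and~\eqref{eq:eigen} give $\rho\bar w_i=\sum_j(u_i^Tx_j)^2\bar w_j$. Subtracting~\eqref{eq:linear} with $u=u_i$, we obtain
\begin{equation}\label{eq:error}
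\rho\,e_i^{(k+1)}\ge\sum_{j=1}^N(u_i^Tx_j)^2\,e_j^{(k)}\qquad(i\in I).
\end{equation}

Let $J$ be a largest subset of $I$ for which there is a sequence $k_n\to\infty$ with $e_i^{(k_n)}\to0$ for all $i\in J$. Every singleton has this property, so $J\neq\emptyset$. Apply~\eqref{eq:error} with $i\in J$ and $k=k_n-1$. The left side tends to zero and each term on the right has nonnegative lower limit, so each term tends to zero. Thus $e_j^{(k_n-1)}\to0$ for every $j$ in
\[
J'=\{j\in I:\ u_i^Tx_j\ne0\text{ for some }i\in J\}.
\]
Since $u_i^Tx_i=1$, we have $J'\supseteq J$, and so $J'=J$ by maximality. That is,
\begin{equation}\label{eq:split}
x_i^T\bar S^+x_j=0\qquad\text{for all }i\in J,\ j\in I\setminus J .
\end{equation}
The subspaces $V=\spn\{x_i:i\in J\}$ and $V'=\spn\{x_j:j\in I\setminus J\}$ are therefore orthogonal for the inner product $x^T\bar S^+y$ on $L_*$, and $\dim V+\dim V'\le d$. If $J\ne I$, both are nonzero proper subspaces of $L_*$, and~\eqref{eq:density} gives the contradiction
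\[
N_1\le|\X\cap V|+|\X\cap V'|<\rho\,(\dim V+\dim V')\le N_1 .
\]
Hence $J=I$.

\paragraph{Step 4: Convergence.}
By Step 3, $g(w^{(k_n)})\to g(\bar w)$. Since $g(w^{(k)})$ is nonincreasing, the whole sequence $g(w^{(k)})$ tends to $g(\bar w)>0$. Every accumulation point $v$ of the bounded sequence $w^{(k)}$ thus satisfies $g(v)=g(\bar w)$, as well as $0\le v_i\le\bar w_i$ for all $i$. It follows that $v_i=\bar w_i$ for $i\in I$, while $v_i=\bar w_i=0$ for $i\notin I$. So $w^{(k)}\to\bar w$, and $\Sigma^{(k)}$ converges to $\hat\Sigma=\bar S/\tr\bar S$, whose range is $L_*$. \qed

\subsection{Proof of Theorem~\ref{thm:general}}\label{sec:general}

The hypothesis now says that $|\X\cap L|\le\rho\dim L$ for every nonzero subspace $L$, with equality only if $L\supseteq L_*$. Steps 1 and 4 do not invoke~\eqref{eq:density}, and Step 3 invokes it only for proper subspaces of $L_*$, where it still holds. For convergence it is therefore enough to show again that $L=L_*$ in Step 2.

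Equality still holds throughout~\eqref{eq:count}. Hence $L\supseteq L_*$, $A\supseteq I$, $|A|=\rho\dim L$, and $\bar w_ix_i^T\bar S^+x_i=1/\rho$ for $i\in A$. The matrix $R=(\bar S^+)^{1/2}$ maps $L$ bijectively onto itself. For $i\in A$ the vectors $y_i=\sqrt{\bar w_i}\,Rx_i$ satisfy $\|y_i\|^2=1/\rho$ and $\sum_{i\in A}y_iy_i^T=\Pi_L$. With $M=RL_*$ we get
\[
d=\tr(\Pi_M\Pi_L)=\sum_{i\in A}\|\Pi_My_i\|^2=\frac{N_1}{\rho}+\sum_{j\in A\setminus I}\|\Pi_My_j\|^2 .
\]
As $N_1/\rho=d$, every $y_j$ with $j\in A\setminus I$ is orthogonal to $M$. So $L=L_*\oplus L'$, where $L'=\spn\{x_j:j\in A\setminus I\}$. The subspace $L'$ contains at least $|A|-N_1=\rho\dim L'$ points and does not contain $L_*$. Therefore $L'=\{0\}$ and $L=L_*$.

By~\eqref{eq:eigen} and Lemma~\ref{lem:weights}, the limit $\hat\Sigma$ satisfies~\eqref{eq:fixed}. Any positive semidefinite solution $\Sigma$ with range $L_*$ equals $S(v)$, where $v_i=1/(\rho\,x_i^T\Sigma^+x_i)$ on $I$ and $v_i=0$ elsewhere, and then $\Phi_i(v)=\rho v_i$ on $I$. Rescale $v$ so that $v_i\le\bar w_i$ for all $i$ and the set $J=\{i\in I:v_i=\bar w_i\}$ is nonempty. For $i\in J$, the definition of $\Phi_i$ gives
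\[
0=\Phi_i(\bar w)-\Phi_i(v)\ge\sum_{j\in I}(u_i^Tx_j)^2(\bar w_j-v_j).
\]
So~\eqref{eq:split} holds for this $J$, and the count that follows it gives $J=I$. Thus $\Sigma$ is a multiple of $\bar S$, which proves uniqueness. \qed

\section{Discussion}\label{sec:discussion}

We have derived exact recovery from two properties of Tyler's update: each new weight is an infimum of nonnegative linear forms in the old weights, and the ratios of old to new weights add up to a dimension. The argument is qualitative. It gives neither the geometric decay of the outlier weights found in~\cite{Zhang} nor the rate $1/k$ at the threshold found in~\cite{Holmes}, and it does not address noisy inliers.

Some condition on ties is needed in Theorem~\ref{thm:general}. If $\X$ is the standard basis of $\R^2$, then both axes are densest, and every positive definite diagonal matrix of trace one is fixed by~\eqref{eq:tyler}. It would be interesting to know whether upper limits can also describe the iteration when there are several minimal densest subspaces.

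\begin{thebibliography}{99}

\bibitem{BP}
G.~Barles and B.~Perthame.
Discontinuous solutions of deterministic optimal stopping time problems.
\emph{RAIRO Mod\'el. Math. Anal. Num\'er.}, 21:557--579, 1987.

\bibitem{CWH}
Y.~Chen, A.~Wiesel and A.~O. Hero.
Robust shrinkage estimation of high-dimensional covariance matrices.
\emph{IEEE Trans. Signal Process.}, 59:4097--4107, 2011. arXiv:1009.5331.

\bibitem{GG}
S.~Gaubert and J.~Gunawardena.
The Perron--Frobenius theorem for homogeneous, monotone functions.
\emph{Trans. Amer. Math. Soc.}, 356:4931--4950, 2004.

\bibitem{Holmes}
M.~H. Holmes.
Critical convergence and transition laws for Tyler and Sinkhorn iterations.
Preprint, arXiv:2612.50700.

\bibitem{Jiang}
J.~F. Jiang.
Sublinear discrete-time order-preserving dynamical systems.
\emph{Math. Proc. Cambridge Philos. Soc.}, 119:561--574, 1996.

\bibitem{KT}
J.~T. Kent and D.~E. Tyler.
Maximum likelihood estimation for the wrapped Cauchy distribution.
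\emph{J. Appl. Statist.}, 15:247--254, 1988.

\bibitem{LZ}
G.~Lerman and T.~Zhang.
The sharp phase transition of Tyler's M-estimator for robust subspace recovery.
Preprint, arXiv:2606.06782.

\bibitem{Lins}
B.~Lins.
Convergence of iterates in nonlinear Perron--Frobenius theory.
arXiv:2207.14098.

\bibitem{Scale}
\emph{Scale-invariant solutions of overdetermined linear systems}.
Preprint, arXiv:2612.48639.

\bibitem{Tyler}
D.~E. Tyler.
A distribution-free M-estimator of multivariate scatter.
\emph{Ann. Statist.}, 15:234--251, 1987.

\bibitem{Zhang}
T.~Zhang.
Robust subspace recovery by Tyler's M-estimator.
\emph{Inf. Inference}, 5:1--21, 2016. arXiv:1206.1386.

\end{thebibliography}
\end{document}
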